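# IDENTIFYING THE CLASS PRIOR OF POSITIVE UNLABELED DATA FROM LABEL SHIFT UNDER RISK-RESPONSIVE LABELING

Claude

*Autonomous unpublished manuscript*

A single sample of positive unlabeled (PU) data with selection bias does not determine the class prior. We show that label shift can determine it when labeling responds to risk. Suppose that in two label-shifted populations a positive object is labeled with probability $g(y)$, where $y$ is its posterior probability in its own population and $g$ is one unknown positive, continuous, nondecreasing function. If the supports of the two posteriors share two points, then both priors, both class distributions and the Bayes classifier are identified. No irreducibility, anchor set or parametric form is needed. Under regularity conditions, which include a smooth $g$ and overlap on a known interval, we estimate the priors at the rate $n^{-1/2}$ when the labeling probabilities have Hölder smoothness $\beta>p/4$ in dimension $p$. We also show that this rate is in general unattainable when $\beta<p/4$.

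We further allow $g$ to be multiplied by an arbitrary function of the features and an arbitrary factor for each population. Here $g$ is smooth and the likelihood ratio ranges over an interval. Two populations then no longer suffice. Up to an exchange of class names, three populations identify the priors among overlapping models for almost every $g$, and a continuum of populations does so for every $g$ outside an explicit three-parameter family.

**Keywords:** positive unlabeled learning, label shift, selection bias, class prior, identifiability, minimax rate.

## 1. Label shift with risk-responsive labeling: An introduction

In PU learning only some positive objects carry a label, and the chance of receiving one may depend on the features (Bekker and Davis, 2020). A low labeling rate can thus mean that positives are rare or that they are rarely detected. We show how a change of the class prior can separate these two explanations.

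We begin with notation. Let $X\in R^p$ be a feature vector, $Y\in\{-1,1\}$ its class and $S\in\{0,1\}$ a label indicator, with $S=1$ possible only when $Y=1$. Only $(X,S)$ is observed. Under label shift all populations share the class densities $f_+$ and $f_-$. The population with prior $t\in(0,1)$ has feature density, posterior and labeling probability

$$f_t=tf_++(1-t)f_-,\qquad y_t=tf_+/f_t,\qquad s_t=e_ty_t, \tag{1}$$

where $e_t(x)=P(S=1|Y=1,X=x)$ is its propensity score. For a source population with prior $\pi$ and a target population with prior $\widetilde\pi\ne\pi$, we write $f,y,e,s$ and $\widetilde f,\widetilde y,\widetilde e,\widetilde s$. The observed distributions determine $f,s,\widetilde f,\widetilde s$. The Bayes rule declares an unlabeled target object positive when

$$2\widetilde y(x)>1+\widetilde s(x). \tag{2}$$

This two-sample setting is due to Mielniczuk and Wawrzeńczyk (2025). They assume that $\pi$ is known and that $\widetilde e=e$, and they estimate $\widetilde\pi$ by multiplying $\pi$ by the ratio of the labeled fractions. They leave the case of different propensity scores open.

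There is a natural reason for the scores to differ. A physician orders a test when the probability of disease exceeds a personal threshold (Pauker and Kassirer, 1980). The same cough is therefore more likely to be examined during an epidemic than before it. If the thresholds have distribution function $g$, then

$$e_t(x)=g(y_t(x)). \tag{3}$$

For one population, (3) with monotone $g$ is the probabilistic gap model of He *et al.* (2018); see also the order assumption of Kato *et al.* (2019). One population says almost nothing about the prior. Indeed, for every $\gamma\in(0,1]$ the choice $y=s^\gamma$, $g(u)=u^{1/\gamma-1}$ fits the data exactly. We assume that the unknown function $g$ is shared by the populations. We also study the wider model

$$e_t(x)=\lambda_t\,q(x)\,g(y_t(x)). \tag{4}$$

Here $q$ is an arbitrary feature bias, such as access to care, and $\lambda_t$ is an arbitrary labeling intensity, such as testing capacity. Model (4) contains both (3) and the assumption $\widetilde e=e$.

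Earlier results identify the prior by other kinds of restriction. The usual one is irreducibility, which requires the posterior to approach 1 and cannot be tested (Blanchard *et al.*, 2010). It can be replaced by a known tight bound on the posterior (Zhu *et al.*, 2023), by conditional independence of features (Hall and Zhou, 2003; Hirose *et al.*, 2026), or by an exponential tilting model (Liu *et al.*, 2024). Gerych *et al.* (2022) treat separable classes and a propensity score linear in the posterior.

With several populations, features alone determine the priors only up to two parameters (Henry *et al.*, 2014). Roberts *et al.* (2022) remove this ambiguity by anchor regions, and Hui and Walter (1980) by two conditionally independent tests with invariant error rates. Mielniczuk *et al.* (2026) estimate $\widetilde\pi$ from unbiased positives, with $\pi$ known or separately identified. Under (3) with nonconstant $g$, the variables $X$ and $S$ are dependent given $Y$, and their conditional distribution changes between populations.

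Our contributions are as follows:

(i) We prove that under (3) two overlapping populations identify both priors by an explicit formula, and hence identify the rule (2).

(ii) Under (4) and smoothness assumptions, we determine how many populations are needed, and find all exceptional functions $g$ when the priors fill an interval.

(iii) Under (3) and regularity conditions, we construct a $\sqrt n$-consistent estimator of both priors and prove that its smoothness threshold $p/4$ cannot be lowered.

## 2. Main theoretical results

Section 2.1 collects the algebra of label shift. Sections 2.2 and 2.3 treat models (3) and (4), respectively. Throughout, $h(u)=ug(u)$.

**2.1. General results.** Put

$$w=\frac{\widetilde f}{f},\qquad a=\frac{\widetilde\pi}{\pi},\qquad b=\frac{1-\widetilde\pi}{1-\pi},\qquad A=a+b,\qquad B=ab.$$

We define $f_t$ by (1) for all real $t$. Stars mark the quantities of a competing model. Part (ii) below is the two-parameter ambiguity described by Henry *et al.* (2014).

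**Lemma 1.**

*(i) We have $a\ne b$ and*

$$w=b+(a-b)y,\qquad \frac1w=\frac{a-(a-b)\widetilde y}{B},\qquad \pi=\frac12+\frac{2-A}{2(a-b)}. \tag{5}$$

*(ii) Suppose that a competing label shift model gives the same feature densities, at least two of which are distinct. Then $f_-^*=f_{t_0}$ and $f_+^*=f_{t_1}$ for some real $t_0\ne t_1$. The prior $t$ is replaced by $t^*=(t-t_0)/(t_1-t_0)$, and $y_t^*=N(t,y_t)$, where*

$$N(t,u)=\frac{t-t_0}{t_1-t_0}\left(\frac{t_1u}{t}+\frac{(1-t_1)(1-u)}{1-t}\right). \tag{6}$$

*This function is affine in $u$, with slope*

$$m(t)=\frac{(t-t_0)(t_1-t)}{(t_1-t_0)\,t(1-t)}. \tag{7}$$

*Proof.*

(i) By (1), $w=ay+b(1-y)$ and $1/w=\widetilde y/a+(1-\widetilde y)/b$. Integrating the first equality against $f$ gives $\pi=(1-b)/(a-b)$, which is the last formula in (5). Here $a\neq b$ because $\widetilde\pi\ne\pi$.

(ii) The line through $f_-^*,f_+^*$ and the line $\{f_t\}$ share two points, so they coincide. The formulas follow from $f_t=t^*f_{t_1}+(1-t^*)f_{t_0}$ and $y_t^*=t^*f_{t_1}/f_t$. ■

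**2.2. Identification from two populations.** Under (3), a source object and a target object with equal labeling probabilities have equal posteriors. The common value is unknown, but by (5) each such match gives the linear equation $w(x)+B/w(x')=A$. Two matches are enough.

**Theorem 1.** *Consider model (3) with $\widetilde\pi\ne\pi$ and with $h$ continuous and strictly increasing on $[0,1]$. Assume that the supports of $s(X)$ and $\widetilde s(\widetilde X)$ share two points $u_1<u_2$. Then the distributions of $(X,S)$ and $(\widetilde X,\widetilde S)$ determine $\pi$, $\widetilde\pi$, $f_+$, $f_-$, both propensity scores on $\{f_+>0\}$, and the rule (2).*

*Proof.* Define continuous, strictly monotone functions on $[0,h(1)]$ by

$$\varphi=b+(a-b)h^{-1},\qquad \widetilde\varphi=\frac{a-(a-b)h^{-1}}{B}.$$

Since $s=h(y)$ and $\widetilde s=h(\widetilde y)$, Lemma 1 (i) gives

$$w=\varphi(s),\qquad 1/w=\widetilde\varphi(\widetilde s),\qquad \varphi+B\widetilde\varphi\equiv A. \tag{8}$$

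The functions $w,s,\widetilde s$ are observable. By continuity, $\varphi$ is determined on the support of $s(X)$, and $\widetilde\varphi$ on that of $\widetilde s(\widetilde X)$. In particular, $\Phi_r=\varphi(u_r)$ and $\widetilde\Phi_r=\widetilde\varphi(u_r)$ are determined for $r=1,2$. The last identity in (8) and the monotonicity of $h$ yield

$$B=-\frac{\Phi_2-\Phi_1}{\widetilde\Phi_2-\widetilde\Phi_1},\qquad A=\Phi_1+B\widetilde\Phi_1,\qquad a-b=\operatorname{sign}(\Phi_2-\Phi_1)\sqrt{A^2-4B}. \tag{9}$$

Thus $a$ and $b$ are determined. Now (5) gives $\pi$, $y$ and $\widetilde y$. Finally, $\widetilde\pi=a\pi$, $f_+=yf/\pi$, $f_-=(1-y)f/(1-\pi)$, $e=s/y$ and $\widetilde e=\widetilde s/\widetilde y$. ■

**Remark 1.**

(i) The assumption on $h$ holds whenever $g$ is positive, continuous and nondecreasing. The posteriors may stay far from 0 and 1. For constant $g$, the variables $X$ and $S$ are independent given $Y$, and the result is of the type found by Hui and Walter (1980).

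(ii) The overlap condition concerns observable quantities only, and it cannot be dropped. Let $X$ take finitely many values, let all values of $y$ and $\widetilde y$ be distinct and lie in $(0,1)$, and let $g<1$. Moving $(t_0,t_1)$ slightly away from $(0,1)$ preserves the order of these values. A piecewise linear $h^*$ then reproduces the data with different priors.

(iii) The model is refutable, because (8) must hold at every common point of the two supports.

(iv) The labeler may have private information. Suppose that a positive is labeled with probability $g_0(P(Y=1|X,U))$. Let the unrecorded signal $U$ be independent of $X$ given $Y$, with the same class distributions in both populations and likelihood ratio $\Lambda$. Then (3) holds with $g(u)=\mathbb E[g_0(u\Lambda/(u\Lambda+1-u))|Y=1]$.

**2.3. Identification under an arbitrary feature bias.** In model (4), equal labeling probabilities no longer imply equal posteriors. We impose the following condition on the true model and on its competitors.

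**(G)** Model (4) holds with $\lambda_t,q,g$ positive and $g\in C^2(0,1)$. The densities $f_+,f_-$ are positive on the same set. For $\ell=\log(f_+/f_-)$, the support $\mathcal L$ of $\ell(X)$ is a nondegenerate interval.

The function $q$ need only be measurable, and $g$ need not be monotone. The priors are *identified up to exchange* if every competitor with the same observed distributions has $t^*=t$ for all populations, or $t^*=1-t$ for all populations. Knowing that one of the priors is below $1/2$ removes the exchange. A model is *overlapping* if the logits of any two of its priors differ by less than the length of $\mathcal L$.

**Theorem 2.** *Assume (G).*

*(i) Let the priors of the observed populations fill an unknown open interval $\mathcal T$. Let $\mathcal R$ be the open interval of those $u$ for which $\operatorname{logit}u\in\operatorname{logit}\mathcal T+\mathcal L$. The priors are identified up to exchange unless*

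$$g(u)=Cu^{\alpha_1}(1-u)^{\alpha_2}\quad\text{on }\mathcal R \tag{10}$$

*for some constants $C,\alpha_1,\alpha_2$. Conversely, if (10) holds, $\inf\mathcal T>0$ and $\sup_{t,x}e_t(x)<1$, they are not identified up to exchange.*

*(ii) Fix $f_+,f_-$, three distinct priors giving an overlapping model, and a positive $g_0\in C^2(0,1)$. Let*

$$g(u)=g_0(u)\exp(c_1u+c_2u^2+c_3u^3).$$

*For Lebesgue almost every $c\in R^3$, and all $\lambda_t,q$ with $e_t\le1$, the priors are identified up to exchange among overlapping models.*

*(iii) With two populations, bounded $\mathcal L$ and $\sup_{t,x}e_t(x)<1$, the priors are not identified up to exchange, whatever $g$ is.*

*Proof.* Each competitor is described by a pair $(t_0,t_1)$ as in Lemma 1 (ii). To prove identification it suffices to show that $\{t_0,t_1\}=\{0,1\}$. Put $v=e^\ell$, and let $V$ be the interior of $\exp\mathcal L$. The competitor's likelihood ratio is

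$$v^*=\frac{t_1v+1-t_1}{t_0v+1-t_0}. \tag{11}$$

The numerator and denominator are nonzero affine functions that are nonnegative on $V$, so they are positive there. Hence $\ell^*$ is a smooth, strictly monotone function of $\ell$ on the interior of $\mathcal L$. Write $\tau=\operatorname{logit}t$, and define $L$ by $L(\operatorname{logit}u)=\log h(u)$.

(i) We construct an observable function of the posterior alone, which takes over the role of $s$ in Theorem 1. We have

$$\begin{aligned}\log s_t&=\log\lambda_t+\log q+L(\tau+\ell),\\ \log f_t&=\log(1-t)+\log f_-+\log(1+e^{\tau+\ell}),\end{aligned}$$

and the same left-hand sides have starred representations.

Consider $L(\tau+\ell)-L^*(\tau^*+\ell^*)$ as a function of $(\tau,\ell)$. Its increment between any two values of $\tau$ is constant for almost all $x$. By continuity, the increment is constant on the interior of $\mathcal L$, so the mixed derivative vanishes. The same argument applies to the second line. With $\nu=(d\tau^*/d\tau)(d\ell^*/d\ell)$, we get

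$$L''(\tau+\ell)=\nu\,(L^*)''(\tau^*+\ell^*),\qquad y_t(1-y_t)=\nu\,y_t^*(1-y_t^*).$$

Let $\kappa(u)=L''(\operatorname{logit}u)/(u(1-u))$. Dividing the two equalities gives

$$\kappa(u)=\kappa^*(N(t,u)) \tag{12}$$

on the open set $\Omega=\{(t,u):t\in\mathcal T,\ \operatorname{logit}u-\operatorname{logit}t\in\operatorname{int}\mathcal L\}$. The projection of $\Omega$ on the second coordinate is $\mathcal R$.

Suppose that $\{t_0,t_1\}\ne\{0,1\}$, and fix $u_0\in\mathcal R$. By (6), the rational function $N(\cdot,u_0)$ has a pole at 0 unless $t_0t_1=0$. It has a pole at 1 unless $(1-t_0)(1-t_1)=0$. At least one pole is present, so the function is not constant, and $\partial_tN\ne0$ at some $(t',u_0)\in\Omega$.

By the implicit function theorem, for every $u$ near $u_0$ there is $t$ with $(t,u)\in\Omega$ and $N(t,u)=N(t',u_0)$. Then (12) gives $\kappa(u)=\kappa(u_0)$. Thus $\kappa$ is locally constant, hence constant on $\mathcal R$. Integrating twice shows that $L(\xi)-\kappa\log(1+e^\xi)$ is affine, which is (10).

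For the converse, take $t_1=1$ and a small $t_0>0$. Then

$$y_t^*=\frac{t^*}{t}\,y_t,\qquad 1-y_t^*=\frac{1-t^*}{1-t}\,\frac{f_{t_0}}{f_-}\,(1-y_t).$$

Define $g^*$ by the formula in (10) on all of $(0,1)$. Then $s_t/h^*(y_t^*)$ is a function of $t$ times a function of $x$, and we take these factors as $\lambda_t^*$ and $q^*$. The new score $e_t^*=e_t\,t/t^*$ is at most 1 for small $t_0$, because $t/t^*\to1$ uniformly on $\mathcal T$. This gives a continuum of competitors satisfying (G).

(ii) Index the populations by $k=1,2,3$. Regard $y_k=\pi_kv/(\pi_kv+1-\pi_k)$ and $y_k^*$ as Möbius functions of $v$. By (6) they have the same pole, which we call $z_k$. For $k=2,3$, let $T_k$ be the Möbius map of $v$ that multiplies $v^*$ by $\theta_k=\exp(\tau_k^*-\tau_1^*)$. These two maps commute, and $y_1^*\circ T_k=y_k^*$.

For a function $H$, put $D_k=H\circ y_k-H\circ y_1$ and

$$\Gamma[H]=D_2\circ T_3-D_2-D_3\circ T_2+D_3 .$$

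This is linear in $H$ and is defined on $V_0=V\cap T_2^{-1}V\cap T_3^{-1}V$. The open set $V_0$ is nonempty because the competitor is overlapping.

Take $H=\log h$ and $F=\log h^*\circ y_1^*$. Comparing the two representations of $\log(s_k/s_1)$ shows that $D_k=F\circ T_k-F+\text{const}$ on $V$. As $T_2$ and $T_3$ commute,

$$\Gamma[\log h]=0\quad\text{on }V_0. \tag{13}$$

We claim that if $\{t_0,t_1\}\neq\{0,1\}$ and $H$ is a nonconstant polynomial, then the rational function $\Gamma[H]$ is not identically zero. Omitting composition signs, we have

$$\Gamma[H]=[H(y_2T_3)-H(y_3T_2)]+[H(y_3)-H(y_1T_3)]-[H(y_2)-H(y_1T_2)].$$

Since $T_kz_k=z_1$, the three brackets can have poles on the Riemann sphere only at $T_2^{-1}T_3^{-1}z_1$, $z_3$ and $z_2$, respectively. In the coordinate $v^*$ these points are $\zeta/(\theta_2\theta_3)$, $\zeta/\theta_3$ and $\zeta/\theta_2$, where $\zeta=-e^{-\tau_1^*}$. They are distinct because $1,\theta_2,\theta_3$ are distinct. So if $\Gamma[H]\equiv0$, no bracket has a pole.

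By Lemma 1 (ii), $y_1T_k=(m(\pi_k)/m(\pi_1))\,y_k+\text{const}$. The ratio is positive, since all priors lie strictly between $t_0$ and $t_1$. Comparing leading coefficients in the last two brackets gives $m(\pi_1)=m(\pi_2)=m(\pi_3)$. By (7), the quadratic $(t-t_0)(t_1-t)$ then agrees with a multiple of $t(1-t)$ at three points, hence everywhere. This forces $\{t_0,t_1\}=\{0,1\}$ and proves the claim.

It follows that $\Gamma[u]$, $\Gamma[u^2]$, $\Gamma[u^3]$ are linearly independent on $V_0$. By continuity, there are rational $v_1,v_2,v_3\in V_0$ for which the matrix $(\Gamma[u^j](v_i))_{i,j}$ is invertible.

Now fix a rational triple. Consider the pairs $(t_0,t_1)$ for which the three priors lie strictly between $t_0$ and $t_1$, the triple lies in $V_0$, and this matrix is invertible. They form an open subset of $R^2$. On this set, (13) at $v_1,v_2,v_3$ is a linear system that expresses $c$ as a $C^1$ function of $(t_0,t_1)$. A $C^1$ image of an open subset of $R^2$ is null in $R^3$. Every $c$ for which identification fails lies in one of these countably many images, and none of them depends on $\lambda_t$ or $q$.

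(iii) Take $t_1=1$ and a small $t_0>0$, and put $d=\tau_2^*-\tau_1^*\ne0$. The function $\log(s_2/s_1)$ is a $C^2$ function of $\ell^*$ on a compact interval. Extend it to a compactly supported $D\in C^2(R)$, and define $L^*$ by the locally finite sum

$$L^*(\tau_1^*+\xi)=\sum_{j\ge1}D(\xi-jd).$$

Then $L^*(\tau_2^*+\xi)-L^*(\tau_1^*+\xi)=D(\xi)$. With $\lambda_1^*=\lambda_2^*=1$ and $q^*=s_1/h^*(y_1^*)$, both labeling probabilities are reproduced. As in (i), $e_k^*\le1$ for all small $t_0$. ■

**Remark 2.** Constant $g$ satisfies (10). A propensity score that ignores the change in prevalence is therefore one of the exceptional cases. In contrast, a response as simple as $g(u)=(1+u)/2$ gives identification in part (i), whatever $q$ and $\lambda_t$ are.

## 3. Estimation of the priors

We return to the model of Theorem 1, with two independent iid samples of size $n$. Fix $\beta>0$, $M>1$ and a nondegenerate compact interval $I$. Let $\mathcal P(\beta,M,I)$ consist of the models that satisfy the following conditions.

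**(C1)** The features lie in $[0,1]^p$, with Lebesgue densities $1/M\le f,\widetilde f\le M$. The functions $s,\widetilde s$ have $\beta$-Hölder norm at most $M$.

**(C2)** We have $\pi,\widetilde\pi\in[1/M,1-1/M]$ and $|\widetilde\pi-\pi|\ge1/M$.

**(C3)** For every interval $J\subset I$, both $P(s(X)\in J)$ and $P(\widetilde s(\widetilde X)\in J)$ are at least $|J|/M$.

**(C4)** On $I$, the function $h^{-1}$ has three continuous derivatives bounded by $M$, and $(h^{-1})'\ge1/M$.

The densities need not be smooth. The letters $C,c$ denote positive constants depending only on $\beta,p,M,I$.

**3.1. The estimator.** Let $\beta>p/4$. By (8), for every bounded function $\chi$,

$$\mathbb E\,\chi(\widetilde X)=\mathbb E[\chi(X)\varphi(s(X))]. \tag{14}$$

We solve empirical versions of (14) for a locally quadratic $\varphi$, so $w$ need not be estimated. The unknown $s$ is replaced by $S$. The unknown $s^2$ is replaced by a doubly cross-fitted statistic, a device taken from Newey and Robins (2018).

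A *fit of width $\rho$*, with $1/\rho$ an integer, divides $[0,1]^p$ into cubes of side $\rho$. In each cube it regresses $S$ by least squares on polynomials of degree less than $\beta$.

*Step 1.* Split the source sample into parts $\mathcal D_0,\dots,\mathcal D_3$ of size $\lfloor n/4\rfloor$. From $\mathcal D_0$ compute a fit $\widehat s_0$ of width $\asymp n^{-1/(2\beta+p)}$. From $\mathcal D_1,\mathcal D_2$ compute fits $\widehat s_1,\widehat s_2$ of width $\rho\asymp n^{-1/(4\beta)}$.

*Step 2.* Put $\delta=n^{-1/6}$ and $K=\lfloor|I|/(12\delta)\rfloor$. Choose $u_1<\dots<u_{2K}$ with spacing $6\delta$ and $[u_k-3\delta,u_k+3\delta]\subset I$. For $j=-1,0,1$, define the disjoint sets

$$\mathcal X_{kj}=\{x:|\widehat s_0(x)-u_k-2j\delta|<\delta/2\}.$$

*Step 3.* With $d_i=\widehat s_i(X)-u_k$, put $Q_k=(S-u_k)(d_1+d_2)-d_1d_2$. Let $P_n$ and $\widetilde P_n$ denote averages over $\mathcal D_3$ and over the target sample. Let $\widehat\theta_k\in R^3$ solve

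$$P_n\Big[\mathbb I_{\mathcal X_{kj}}\Big(1,\frac{S-u_k}{\delta},\frac{Q_k}{\delta^2}\Big)\Big]\,\widehat\theta_k=\widetilde P_n(\mathcal X_{kj}),\qquad j=-1,0,1. \tag{15}$$

Let $\widehat\Phi_1$ and $\widehat\Phi_2$ be the averages of the first coordinate of $\widehat\theta_k$ over $k\le K$ and over $k>K$.

*Step 4.* Repeat these steps on the same grid with the two samples exchanged, to obtain $\widehat{\widetilde\Phi}_1,\widehat{\widetilde\Phi}_2$. Substitute the four averages in (9), then use (5) and $\widetilde\pi=a\pi$. This defines $\widehat\pi$ and $\widehat{\widetilde\pi}$. If any step is undefined, the estimates are arbitrary.

**3.2. Rate of convergence.**

**Theorem 3.** *If $\beta>p/4$, the estimator above, which uses $\beta$ and $I$, satisfies*

$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(\beta,M,I)}P\Big(|\widehat\pi-\pi|+|\widehat{\widetilde\pi}-\widetilde\pi|>z\,n^{-1/2}\Big)=0 .$$

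We first record some standard properties of the fits.

**Lemma 2.** *Assume (C1). Let $\widehat s$ be a fit of width $\rho$ based on $\lfloor n/4\rfloor$ observations, where $\sigma^2:=1/(n\rho^p)\le n^{-\gamma}$ for a fixed $\gamma>0$. Put $r=\widehat s-s$. There is an event determined by the features, whose probability tends to 1 uniformly, on which the following hold conditionally on the features:*

*(i) The restrictions of $r$ to different cubes are independent.*

*(ii) $|\mathbb E\,r(x)|\le C\rho^\beta$ for all $x$, and $\mathbb E\sup_{\mathcal C}r^2\le C(\rho^{2\beta}+\sigma^2)$ for each cube $\mathcal C$.*

*(iii) $\sup|r|\le C(\rho^\beta+\sigma\sqrt{\log n})$ with probability at least $1-1/n$.*

*Proof.* Part (i) is immediate. Let $\psi$ be the vector of monomials in coordinates that map $\mathcal C$ onto the unit cube. By (C1), the eigenvalues of the expectation of $\sigma^2\sum_{X_i\in\mathcal C}\psi(X_i)\psi(X_i)^T$ lie between two positive constants. By Bernstein's inequality and a union bound over at most $n$ cubes, the same holds for all these random matrices with probability tending to 1.

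On this event each cube contains at most $C/\sigma^2$ points, and each fitted coefficient is a linear combination of their labels with weights bounded by $C\sigma^2$. The fit reproduces the Taylor polynomial of $s$, which is within $C\rho^\beta$ of $s$ on $\mathcal C$. This gives (ii). Hoeffding's inequality and a union bound give (iii). ■

*Proof of Theorem 3.* Since $\beta>p/4$, Lemma 2 applies to all three fits, and $\beta/(2\beta+p)>1/6$. Hence $\sup|\widehat s_0-s|\le\delta/4$ with probability tending to 1. We condition on $\mathcal D_0$ and on the features in $\mathcal D_1,\mathcal D_2$, and assume that this event and those of Lemma 2 hold.

Let $P$ and $\widetilde P$ also denote integration under the source and target distributions. On $\mathcal X_{kj}$ write $u=u_k$, $Q=Q_k$ and $D=s-u_k$. The set $\mathcal X_{kj}$ contains $\{|s-u_k-2j\delta|<\delta/4\}$. Using (C3), we obtain

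$$P(\mathcal X_{kj})\ge\frac{\delta}{2M},\qquad |D/\delta-2j|<\frac34\ \text{ on }\mathcal X_{kj}. \tag{16}$$

Put $r_i=\widehat s_i-s$, $\sigma^2=1/(n\rho^p)$ and $\eta^2=\delta+\sigma^2+\rho^p$. Then $\eta\to0$ and $\rho^{2\beta}\asymp\delta^3=n^{-1/2}$. Below, $\chi$ is any linear combination of the indicators of the sets $\mathcal X_{kj}$ whose coefficients are fixed under the conditioning.

*The quadratic statistic.* Let $R(\chi)=P_n[\chi Q]-P[\chi D^2]$. We claim that

$$\mathbb E\,R(\chi)^2\le\frac Cn\Big(\eta^2P\chi^2+(P|\chi|)^2\Big). \tag{17}$$

Direct expansion gives $\mathbb E(Q|X,\widehat s_1,\widehat s_2)=D^2-r_1r_2$. Therefore

$$R(\chi)=(P_n-P)[\chi Q]-P[\chi r_1r_2].$$

We have $|Q|\le|d_1|+|d_2|+|d_1d_2|$. At each point of $\mathcal X_{kj}$, the variables $d_1,d_2$ are independent, with second moments at most $C\eta^2$. So the first term has second moment at most $C\eta^2P\chi^2/n$.

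By Lemma 2 and the independence of $r_1$ and $r_2$, the mean of the second term is at most $C\rho^{2\beta}P|\chi|$ in absolute value. This term is a sum of independent contributions from the cubes. Its variance is thus at most

$$C(\rho^{2\beta}+\sigma^2)^2\sum_{\mathcal C}\big(P[|\chi|\mathbb I_{\mathcal C}]\big)^2\le C(\rho^{4\beta}+\sigma^4)\rho^pP\chi^2\le\frac{C\eta^2}{n}P\chi^2 ,$$

where we used the Cauchy–Schwarz inequality and $P(\mathcal C)\le M\rho^p$. This proves (17).

*The matrices.* Let $\chi_{kj}=\mathbb I_{\mathcal X_{kj}}/P(\mathcal X_{kj})$, so that $P\chi_{kj}=1$ and $P\chi_{kj}^2\le C/\delta$. Divide the $j$-th equation in (15) by $P(\mathcal X_{kj})$ and call the resulting matrix $\widehat G_k$. Let $G_k$ have rows $P[\chi_{kj}(1,D/\delta,D^2/\delta^2)]$.

By multilinearity, $\det G_k$ is the expected Vandermonde determinant of three independent variables, distributed as $D/\delta$ given $\mathcal X_{kj}$ for $j=-1,0,1$. By (16), these variables are bounded, ordered and at least $1/2$ apart. Hence $\|G_k^{-1}\|\le C$. Bounding the three columns separately, and using (17) for the last one, we get

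$$\mathbb E\|\widehat G_k-G_k\|^2\le C\Big(\frac1{n\delta}+\frac1{n\delta^3}+\frac{\eta^2}{n\delta^5}\Big)\le C\eta^2\delta. \tag{18}$$

The sum of these bounds over the $2K\le C/\delta$ indices tends to 0. So, with probability tending to 1, all $\widehat G_k$ are invertible and $\|\widehat G_k^{-1}-G_k^{-1}\|\le C\|\widehat G_k-G_k\|$.

*The residuals.* Define

$$\Xi(\chi)=\widetilde P_n\chi-P_n\big[\chi\{\varphi(u)+\varphi'(u)(S-u)+\varphi''(u)Q/2\}\big].$$

By (14),

$$\begin{aligned}\Xi(\chi)={}&(\widetilde P_n-\widetilde P)\chi-(P_n-P)\big[\chi\{\varphi(u)+\varphi'(u)(S-u)\}\big]-R(\chi\varphi''(u)/2)\\&+P\big[\chi\{\varphi(s)-\varphi(u)-\varphi'(u)D-\varphi''(u)D^2/2\}\big].\end{aligned}$$

By (C2), (C4) and (16), the last term is at most $C\delta^3P|\chi|$ in absolute value. Together with (17) and $\widetilde f\le M^2f$, this gives

$$\mathbb E\,\Xi(\chi)^2\le CP\chi^2/n. \tag{19}$$

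*Averaging.* Let $\theta_k=(\varphi(u_k),\delta\varphi'(u_k),\delta^2\varphi''(u_k)/2)^T$ and $\xi_k=(\Xi(\chi_{kj}))_j$. Then $\mathbb E\|\xi_k\|^2\le C\delta^5$ by (19), and

$$\widehat\theta_k-\theta_k=G_k^{-1}\xi_k+(\widehat G_k^{-1}-G_k^{-1})\xi_k .$$

Average the first coordinate over either half of the grid. The first summand gives $\Xi(\chi)$ for a function $\chi$ with $|\chi|\le C/(K\delta)\le C$. By (19), this is $O_P(n^{-1/2})$. On the event found above, the second summand gives at most $CK^{-1}\sum_k\|\widehat G_k-G_k\|\,\|\xi_k\|$. By (18), this quantity has expectation at most $C\eta\delta^3=o(n^{-1/2})$.

Thus $\widehat\Phi_r-\Phi_r=O_P(n^{-1/2})$, where $\Phi_r$ now denotes the average of $\varphi(u_k)$ over the $r$-th half of the grid. By symmetry the same holds with tildes.

These averages satisfy $\Phi_r+B\widetilde\Phi_r=A$, and $\Phi_2-\Phi_1$ has the sign of $a-b$. So (9) holds for them. By (C2) and (C4), the numbers $|\Phi_2-\Phi_1|$, $|\widetilde\Phi_2-\widetilde\Phi_1|$ and $|a-b|$ are bounded away from zero. The map in Step 4 is therefore Lipschitz on a neighborhood of fixed size around the true values. All bounds are uniform over the class, which completes the proof. ■

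**Remark 3.** Formula (5) turns any estimator of $1/w$ into an estimator of $\widetilde y$, and hence gives a plug-in version of (2). Its excess risk is at most the $L^1(\widetilde P)$ error in estimating $2\widetilde y-1-\widetilde s$. Under Theorem 3, this is $O_P(n^{-1/2})$ plus a constant times the $L^1$ errors for $1/w$ and $\widetilde s$. Both functions come from fully supervised problems: predicting from the features which sample an object belongs to, and whether it is labeled.

**3.3. A lower bound.** The exponent below is familiar from quadratic functionals (Bickel and Ritov, 1988; Robins *et al.*, 2009), and we use the same method of testing against a mixture. The work specific to our problem is to find oscillating models whose average satisfies (3) exactly, with a different prior.

**Theorem 4.** *Let $I=[0.04,0.09]$, $\beta>0$, and let $M$ be sufficiently large depending on $\beta$ and $p$. Put $\epsilon_n=\max(n^{-1/2},n^{-4\beta/(4\beta+p)})$. There is $c>0$ such that*

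$$\liminf_{n\to\infty}\ \inf_{\widehat\pi}\ \sup_{\mathcal P(\beta,M,I)}P(|\widehat\pi-\pi|\ge c\,\epsilon_n)\ge1/3 .$$

*This remains true if $g$ is required to be nondecreasing.*

*Proof.* In this proof $a=1.05$ and $b=0.85$ are fixed numbers, with $A=a+b$, $B=ab$ and $\Delta=a-b$. Let $h(u)=(u-1/2)^2$ for $u\ge0.55$. Extend $g=h/u$ continuously by a constant to $[0,0.55]$, so that $g$ is nondecreasing. Put $w_0(x)=1+0.06(x_1-1/2)$.

For a function $W$ uniformly close to $w_0$, with $Z=\int W$, define a model by

$$f=1,\qquad y=(W-b)/\Delta,\qquad \widetilde f=W/Z.$$

Since $W=ay+b(1-y)$, this is a label shift model with $\pi=(Z-b)/\Delta$ and $\widetilde y=ay/W$. Both posteriors exceed $0.55$, and

$$s=\frac{(W-A/2)^2}{\Delta^2},\qquad \widetilde s=\frac{(A/2-B/W)^2}{\Delta^2}. \tag{20}$$

For $W=w_0$ the priors are $0.75$ and $0.7875$. Both functions in (20) are smooth and increasing in $W$ on the relevant range. Each takes all values in $I$ as $W$ runs through $[0.98,1.02]$.

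*Poissonization.* Replace the samples by a Poisson process on four copies of the cube, one for each population and value of $S$, with intensity

$$\Lambda=2n\big(s,\ 1-s,\ W\widetilde s,\ W(1-\widetilde s)\big).$$

With probability tending to 1 uniformly, it contains at least $n$ points from each population. Choosing $n$ of each at random reproduces the original samples. It therefore suffices to bound the error in the Poisson experiment. For a fixed intensity $\Lambda_0$ and a random intensity $\Lambda$ with independent copy $\Lambda'$, the Poisson likelihood formula gives the chi-square divergence of the mixture:

$$1+\chi^2=\mathbb E\exp\int\frac{(\Lambda-\Lambda_0)(\Lambda'-\Lambda_0)}{\Lambda_0}. \tag{21}$$

If $\chi^2\le1/4$, the two error probabilities of any test sum to at least $3/4$.

For $\beta\ge p/4$, compare $W=w_0$ with $W=w_0+c'n^{-1/2}$. Both models belong to the class, their priors differ by $c'n^{-1/2}/\Delta$, and (21) is at most $\exp(Cc'^2)$. A small $c'$ gives the result. From now on, let $\beta<p/4$.

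*Oscillating models.* Divide $[0,1]^p$ into cubes $\mathcal C_j$ of side $\rho\to0$, and put $\varepsilon=\rho^\beta$. Let $\psi_j$ be rescaled translates of one smooth function with values in $[0,1]$, such that $\psi_j=1$ on $\mathcal C_j$ and $\psi_j=0$ outside $\mathcal C_j$ and its neighbors. Let $\varpi$ be the period of the cosine, and let $\omega_j$ be independent and uniform on $[0,\varpi]$. Put

$$\Theta(x)=\frac{x_1}{\rho}+\sum_j\omega_j\psi_j(x),\qquad U=\frac{1-\varepsilon^2}{1-2\varepsilon\cos\Theta+\varepsilon^2},\qquad W=w_0U .$$

For each $x$, the phase $\Theta(x)$ is uniform modulo $\varpi$. The function $U$ is the Poisson kernel, with Fourier coefficients $\varepsilon^{|k|}$. Hence, for every $x$,

$$\mathbb E\,U=1,\qquad \mathbb E\,U^2=\mathbb E\,U^{-1}=\mu:=\frac{1+\varepsilon^2}{1-\varepsilon^2}. \tag{22}$$

We check that every realization belongs to the class when $\rho$ is small. Derivatives of $U-1$ of order $k$ are $O(\varepsilon\rho^{-k})$, which gives (C1). Conditions (C2) and (C4) are clear.

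For (C3), it suffices to show that $\{W\in J\}$ has measure at least $c|J|$ for intervals $J\subset[0.98,1.02]$ of length at most $\varepsilon/2$. Fix all coordinates except $x_1$. On any segment of length $C_0\rho$, where $C_0=(3^p+1)\varpi$, the phase covers a full period. So $U$ takes both of its extreme values $1\pm2\varepsilon+O(\varepsilon^2)$ there.

The set where $w_0$ is within $\varepsilon/2$ of the center of $J$ is an interval of length at least $\varepsilon$. Thus $W$ crosses $J$ on at least $\lfloor\varepsilon/(C_0\rho)\rfloor$ disjoint segments. It also crosses $J$ at least once, since it starts below $0.98$ and ends above $1.02$. As $|\partial W/\partial x_1|\le C(1+\varepsilon/\rho)$, the crossings have total length at least $c|J|$. Integrating over the other coordinates gives (C3).

*The average model.* Put $A_0=A/\mu$. Let $a_0>b_0$ be the roots of $z^2-A_0z+B$, and let $\Delta_0=a_0-b_0$. Build a model as above from $w_0,a_0,b_0$ and

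$$h_0(u)=\frac{\mu\Delta_0^2(u-1/2)^2+A^2(1-1/\mu)/4}{\Delta^2},\qquad u\ge0.55,$$

again extending $g_0=h_0/u$ by a constant. This is a smooth $O(\varepsilon^2)$ perturbation of the model with $W=w_0$. It belongs to the class, and $g_0$ is nondecreasing. Its posteriors satisfy $\Delta_0(y_0-1/2)=w_0-A_0/2$ and $\Delta_0(\widetilde y_0-1/2)=A_0/2-B/w_0$. By (20) and (22), we have $\mathbb E\,W=w_0$ and

$$\begin{aligned}\mathbb E\,s&=\frac{\mu w_0^2-Aw_0+A^2/4}{\Delta^2}=h_0(y_0),\\ \mathbb E\,W\widetilde s&=\frac{A^2w_0/4-AB+\mu B^2/w_0}{\Delta^2}=w_0h_0(\widetilde y_0).\end{aligned}$$

So its intensity $\Lambda_0$ is exactly $\mathbb E\,\Lambda$.

*Separation of the priors.* By (5), the average model has prior

$$\pi_0=\frac12+\frac{2-A_0}{2\sqrt{A_0^2-4B}}.$$

As a function of $A_0$, this equals $3/4$ and has a negative derivative at $A_0=A$. Since $A-A_0\asymp\varepsilon^2$, we get $\pi_0\ge3/4+c\varepsilon^2$.

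An oscillating model has prior $3/4+(Z-1)/\Delta$. Group the cubes into $3^p$ classes according to their indices modulo 3. Within a class, the restrictions of $W$ are independent. Hence $\mathbb E\,Z=1$ and $\operatorname{Var}Z\le C\varepsilon^2\rho^p=o(\varepsilon^4)$. The prior is therefore $3/4+o_P(\varepsilon^2)$.

*The divergence.* We have $\Lambda_0\ge cn$ and $|\Lambda-\Lambda_0|\le Cn\varepsilon$. The exponent in (21) is a sum over $\rho^{-p}$ cubes of centered variables bounded by $Cn\varepsilon^2\rho^p$. These variables are independent within each class. Hölder's inequality over the classes and Hoeffding's lemma give

$$1+\chi^2\le\exp(Cn^2\varepsilon^4\rho^p)=\exp(Cn^2\rho^{4\beta+p}).$$

Take $\rho\sim c'n^{-2/(4\beta+p)}$ with $c'$ small. Then $\chi^2\le1/4$ and $\varepsilon^2\asymp\epsilon_n$. Any estimator defines a test according to whether it is closer to $\pi_0$ or to $3/4$. One of the two error probabilities of this test is at least $3/8$, which proves the theorem. ■

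## 4. Summary

We studied label-shifted PU data in which the chance of labeling depends on the posterior probability in the current population. When this dependence is monotone and shared, two overlapping populations identify both priors and the Bayes classifier. Under (C1)–(C4), the priors are estimable at the parametric rate if $\beta>p/4$, and in general they are not if $\beta<p/4$.

When an arbitrary feature bias and arbitrary labeling intensities are added, two populations do not suffice. Under (G), and up to exchange, three populations suffice among overlapping models for almost every response function. A continuum of populations suffices for every response function outside the family (10).

Several questions remain open. We have not determined the exact minimax rate for $\beta\le p/4$. The estimator uses $\beta$ and $I$, and its finite-sample behavior has not been examined. For model (4) we proved identification only, and an estimator based on (13) would be a natural next step.
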